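\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\type}{\operatorname{type}}

\begin{document}
\title{Jordan structures of imaginary eigenvalues of optimal control pencils
under perturbations of the input matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sizes and signs of the Jordan blocks at a finite imaginary eigenvalue are
studied for the even pencil of a linear-quadratic control problem with regular
dynamics and positive definite input weight. Controllability is not assumed.
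For a positive semidefinite state weight, sizes and signs are expressed through
the controllable and the unobservable subspace, and blocks of odd size are
shown to occur in pairs of equal size and opposite sign. For zero state weight,
it is determined exactly which sizes and signs the input matrix can produce
when the dynamics and the number of inputs are given. The criterion consists of
the pairing law, interlacing inequalities, and a flagged Littlewood--Richardson
rule. This rule is equivalent to a Horn problem for two Hermitian matrices that
are comparable in the spectral order.
\end{abstract}

\section{Introduction}
This paper is concerned with the imaginary eigenvalues of the even pencil
\begin{equation}\label{eq:L}
L(z)=\begin{bmatrix}0&A&B\\A^H&Q&0\\B^H&0&S\end{bmatrix}
+z\begin{bmatrix}0&E&0\\-E^H&0&0\\0&0&0\end{bmatrix},
\end{equation}
where $E,A,Q\in\C^{n,n}$, $B\in\C^{n,m}$, $S\in\C^{m,m}$, $Q=Q^H$ and
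$S=S^H>0$. The pencil $A+zE$ is assumed to be regular throughout. The pencil
\eqref{eq:L} belongs to the problem of minimizing
$\int (x^HQx+u^HSu)\,dt$ subject to $E\dot x=Ax+Bu$. Each Jordan block at an
imaginary eigenvalue carries a sign. The sizes and signs decide whether
Lagrangian deflating subspaces exist \cite{FMX}, and they govern how the
eigenvalue leaves the imaginary axis under perturbations \cite{ABKMM,MX08}.

For $Q=0$, $E=E^H$ and $A=J-R$ with $J=-J^H$, $R=R^H$, Mehl, Mehrmann and
Sharma \cite{MMS} computed backward errors with respect to perturbations in
two, three or four of the blocks $J,R,E,B$. The block $B$ alone is absent from
this list, and indeed it cannot move any eigenvalue, because for $Q=0$
\[
\det L(z)=\pm\det S\,\det(A+zE)\,\det(A^H-zE^H).
\]
It does, however, change the Jordan blocks. We therefore ask:
\begin{quote}
\emph{Let $Q=0$, and let $E$, $A$ and the number $m$ of inputs be fixed. Which
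block sizes and signs can be produced at an imaginary eigenvalue by changing
only $B$?}
\end{quote}
The size of the change is not restricted. As an illustration, suppose that
$A+zE$ has blocks of sizes $4$ and $2$. A single input can produce blocks of
sizes $6,3,3$ in $L(z)$, but no number of inputs can produce blocks of sizes
$6,4,2$ with signs $+,-,+$.

In the following, the imaginary axis includes $0$. Partitions are written in
decreasing order and padded with zeros. For a partition $\alpha$, we denote by
$|\alpha|$ the sum of the parts and by $\alpha'_k$ the number of parts that are
at least $k$. Sums, multiples, rounding and inclusion of partitions are
understood part by part. We abbreviate Littlewood--Richardson by LR.

Fix an imaginary $\lambda_0$. Let $\alpha$ list the sizes of the Jordan blocks
of $A+zE$ at $\lambda_0$, and let $\pi$ and $\nu$ list the sizes of those
blocks of $L(z)$ at $\lambda_0$ that have positive and negative sign,
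respectively. Our main result, Theorem~\ref{thm:main}, states that for $Q=0$ a
pair $(\pi,\nu)$ is produced by some $B\in\C^{n,m}$ if and only if the
following conditions hold.
\begin{enumerate}
\item[(C1)] Every odd number occurs as often in $\pi$ as in $\nu$.
\item[(C2)] $\pi_j\ge\nu_j\ge\pi_{j+m}$ for all $j\ge1$.
\item[(C3)] There is an LR tableau of shape $\alpha/\lceil\pi/2\rceil$ and
content $\lfloor\nu/2\rfloor$ in which each entry $j$ occurs only in rows $r$
with $\pi_r\ge\nu_j$.
\end{enumerate}
Condition (C3) can also be expressed by eigenvalues of Hermitian matrices. If
all blocks have even size, it says that $\alpha$ is the spectrum of
$\frac12(H_++H_-)$, where $H_+$ and $H_-$ have spectra $\pi$ and $\nu$ and
satisfy $H_-^k\le H_+^k$ for all $k\geq1$.

The controllable case is classical. There $\pi=2\alpha$ and $\nu$ is empty,
which is the doubling theorem from the theory of Riccati equations; see
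\cite[Chapter~7]{LR}, \cite{FMX}, and \cite[Theorem~3.1]{MX23}. Without
controllability, the existence of a Lagrangian invariant subspace is known to
force the signs of all odd blocks at $\lambda_0$ to sum to zero \cite{FMX}.
Condition (C1) requires this for each size separately, and we prove it for
every $Q\ge0$. The Jordan forms of block triangular matrices with prescribed
diagonal blocks and an arbitrary corner block are the subject of Carlson's
problem, which is solved by the LR rule \cite{Kle,Ful00}. In our situation the
corner block $BS^{-1}B^H$ is semidefinite and of bounded rank, and the signs
are prescribed as well. We are not aware of an earlier solution of this
problem. The flagged LR coefficients in (C3) are those of \cite{KRV,KRSV}.

Section~\ref{sec:pre} collects known results on invariant subspaces and
tableaux. Section~\ref{sec:sign} derives formulas for $\pi$ and $\nu$ when
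$Q\ge0$. Section~\ref{sec:B} answers the question above and draws consequences
for Riccati equations and for the backward errors of \cite{MMS}. In
section~\ref{sec:BQ} both $B$ and $Q\ge0$ vary; for fixed $E$ and $A$ we settle
this problem only for blocks of even size. Section~\ref{sec:ex} works out an
example.

\section{Preliminaries}\label{sec:pre}
Let $K$ be a nilpotent endomorphism of a finite-dimensional complex space $W$.
If $\cU$ is a $K$-invariant subspace, or a quotient of two such subspaces, then
$\type\cU$ denotes the partition formed by the Jordan block sizes of $K$ on
$\cU$. We have
\begin{equation}\label{eq:type}
(\type\cU)'_h=\dim K^{h-1}\cU-\dim K^h\cU=\dim K^{h-1}(\cU\cap\ker K^h).
\end{equation}
The types of the invariant subspaces of $\cU$, and likewise those of its
quotients, are exactly the partitions contained in $\type\cU$.

Consider a filling $\Theta$ of a skew diagram $\alpha/\gamma$ with positive
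integers that increase weakly along rows and strictly down columns. Let
$\delta^h_j$ be the number of entries $j$ in the columns $h+1,h+2,\dots$. Then
$\Theta$ is an \emph{LR tableau} if $\delta^h=(\delta^h_1,\delta^h_2,\dots)$
is a partition for every $h\ge0$, and $\delta^0$ is its \emph{content}. This is
the usual lattice condition, read along columns \cite[Section~5.2]{Ful97}.

A chain of partitions $\lambda^0\subseteq\lambda^1\subseteq\cdots$ that is
eventually equal to $\alpha$ is an \emph{LR chain for $\alpha$} if one obtains
an LR tableau by writing $h$ into the boxes of $(\lambda^h)'/(\lambda^{h-1})'$
for all $h\ge1$. The first result is due to Green and Klein \cite{Kle}; see
also \cite[Chapter~II]{Mac} and \cite{LiM}.

\begin{theorem}\label{thm:GK}
Let $\type W=\alpha$. A chain $(\lambda^h)_{h\ge0}$ has the form
$\lambda^h=\type(W/K^h\cC)$ for some invariant subspace $\cC$ if and only if it
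is an LR chain for $\alpha$.
\end{theorem}

The second result is tableau switching \cite{BSS}, applied to an LR tableau and
the standard tableau that numbers the boxes of $\gamma$ column by column; see
also \cite[Section~3]{ACM}.

\begin{theorem}\label{thm:switch}
Rectify an LR tableau $\Theta$ of shape $\alpha/\gamma$ by jeu de taquin,
sliding into the columns of $\gamma$ from right to left, and into each column
from bottom to top. Let $\lambda^h$ be the outer shape when only the first $h$
columns of $\gamma$ remain. Then $\Theta\mapsto(\lambda^h)$ is a bijection from
the LR tableaux of shape $\alpha/\gamma$ onto the LR chains for $\alpha$ with
$|\lambda^h|-|\lambda^{h-1}|=\gamma'_h$ for all $h\ge1$.
\end{theorem}

We use these two theorems in the following combined form.

\begin{proposition}\label{prop:tab}
Let $\type W=\alpha$. For every invariant subspace $\cC$ of type $\gamma$ there
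is an LR tableau $\Theta$ of shape $\alpha/\gamma$ such that
\begin{equation}\label{eq:tab}
\delta^h=\type(K^hW/K^h\cC)\qquad\text{for all }h\ge0.
\end{equation}
Conversely, every LR tableau of shape $\alpha/\gamma$ satisfies \eqref{eq:tab}
for some invariant subspace $\cC$ of type $\gamma$.
\end{proposition}

\begin{proof}
Match $\cC$ and $\Theta$ through their LR chains. The inner shape of $\Theta$
is $\type\cC$ by \eqref{eq:type}. The slides into the columns $h+1,h+2,\dots$
rectify the part of $\Theta$ in these columns. This part is an LR tableau of
content $\delta^h$, so its rectification has shape $\delta^h$. Hence $\delta^h$
arises from $\lambda^h=\type(W/K^h\cC)$ by deleting the first $h$ columns, and
this gives the type of $K^hW/K^h\cC$.
\end{proof}

The remaining two results are needed only for the Hermitian form of (C3). Let
$\Phi_1\le\dots\le\Phi_\ell$ be integers with $j\le\Phi_j\le\ell$. For
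partitions with at most $\ell$ parts, let $c^\alpha_{\gamma\delta}(\Phi)$ count
the LR tableaux of shape $\alpha/\gamma$ and content $\delta$ in which each
entry $j$ occurs only in the first $\Phi_j$ rows. Let $\Omega_\Phi$ be the
variety of pairs $(\cF^+,\cF^-)$ of complete flags in $\C^\ell$ with
$\cF^-_j\subseteq\cF^+_{\Phi_j}$ for all $j$. It is the closure of a single
$GL_\ell$-orbit, which belongs to a $312$-avoiding permutation. Denote by
$V(\gamma)$ the irreducible $GL_\ell$-module of highest weight $\gamma$, and by
$v_\gamma(\cF)\in V(\gamma)$ a highest weight vector for the stabilizer of the
flag $\cF$. The next theorem is contained in
\cite[Theorems~1--4]{KRV} and \cite[Theorems~1 and~2]{KRSV}, where it is
written in terms of companion tableaux.

\begin{theorem}\label{thm:KRV}
The number $c^\alpha_{\gamma\delta}(\Phi)$ is the multiplicity of $V(\alpha)$
in the span of the vectors $v_\gamma(\cF^+)\otimes v_\delta(\cF^-)$ with
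$(\cF^+,\cF^-)\in\Omega_\Phi$. Moreover, if
$c^{N\alpha}_{N\gamma,N\delta}(\Phi)>0$ for some $N\ge1$, then
$c^\alpha_{\gamma\delta}(\Phi)>0$.
\end{theorem}

Let $V$ be a polynomial $GL_\ell$-module with a unitarily invariant inner
product. For a unit vector $v\in V$, define the Hermitian matrix $H(v)$ by
$\operatorname{trace}(H(v)X)=\langle Xv,v\rangle$ for all Hermitian $X$, which
act through the Lie algebra. The following is Mumford's theorem
\cite[Appendix]{Nes}; see also \cite{Bri}.

\begin{theorem}\label{thm:Mum}
Let $\Omega\subseteq\mathbb P(V)$ be an irreducible closed $GL_\ell$-invariant
subvariety. A partition $\alpha$ is the spectrum of some $H(v)$ with
$[v]\in\Omega$ if and only if, for some $N\ge1$, the module $V(N\alpha)$ occurs
in the span of $\{v^{\otimes N}\mid[v]\in\Omega\}$.
\end{theorem}

\section{Signed Jordan structures}\label{sec:sign}
Let $\lambda_0$ be imaginary. For real $t$, the Hermitian matrix
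$L(\lambda_0+it)$ is congruent, by a constant matrix, to
$\operatorname{diag}(M(t),S)$, where
\begin{equation}\label{eq:M}
M(t)=\begin{bmatrix}-G&T(t)\\T(t)^H&Q\end{bmatrix},\qquad
T(t)=A+(\lambda_0+it)E,\qquad G=BS^{-1}B^H.
\end{equation}
If $L(z)$ is regular, then by Rellich's theorem $M(t)$ has an analytic
orthonormal basis of eigenvectors $u_j(t)$ with eigenvalues
\[
\mu_j(t)=c_jt^{k_j}+O(t^{k_j+1}),\qquad c_j\ne0.
\]
The positive $k_j$ are the sizes of the Jordan blocks of $L(z)$ at $\lambda_0$,
and the sign of $c_j$ is the sign of the block. These data are invariant under
congruence \cite{GLR,MNTX}. We collect the positive $k_j$ with $c_j>0$ in the
partition $\pi$ and those with $c_j<0$ in the partition $\nu$, and we call
$(\pi,\nu)$ the \emph{signed Jordan structure} at $\lambda_0$.

For the rest of this section let $Q\ge0$, and write $G=FF^H$ and $Q=C^HC$. With
$\Sigma=\operatorname{diag}(-I_n,I_n)$ and $w=(x,y)\in\C^n\times\C^n$ we have
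\begin{equation}\label{eq:re}
\operatorname{Re}\,w^H\Sigma M(t)w=\|F^Hx\|^2+\|Cy\|^2.
\end{equation}
Identities of this kind are familiar from pencils with semidefinite Hermitian
parts \cite{MMW}. If $T(t)$ is invertible and $M(t)w=0$, then \eqref{eq:re}
gives $F^Hx=0$ and $Cy=0$, and hence $w=0$. Thus $L(z)$ is regular. If $w(t)$
is analytic at $0$, then \eqref{eq:re} also shows that
\begin{equation}\label{eq:half}
Mw=O(t^k)\quad\Longrightarrow\quad
F^Hx=O(t^{\lceil k/2\rceil})\ \text{ and }\ Cy=O(t^{\lceil k/2\rceil}).
\end{equation}

For $k\ge1$ put $g=\lfloor k/2\rfloor$ and $h=\lceil k/2\rceil$, so that
$k=g+h$. Let $\Psi_k$ be the span of the vectors $u_j(0)$ with $k_j\ge k$.
With $x,y,v$ ranging over vector functions that are analytic at $0$, define
\begin{align*}
\cX_k&=\{x(0)\mid F^Hx=O(t^h),\ T^Hx=t^hC^Hv+O(t^k)\},\\
\cY_k&=\{y(0)\mid Cy=O(t^h),\ Ty=t^hFv+O(t^k)\}.
\end{align*}

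\begin{lemma}\label{lem:split}
For every $k\ge1$ we have $\Psi_k=\cX_k\times\cY_k$.
\end{lemma}

\begin{proof}
``$\subseteq$'': Every vector of $\Psi_k$ is the value at $0$ of an analytic
$w=(x,y)$ with $Mw=O(t^k)$. The two block rows read $Ty=FF^Hx+O(t^k)$ and
$T^Hx=-C^HCy+O(t^k)$. By \eqref{eq:half} we get $x(0)\in\cX_k$ and
$y(0)\in\cY_k$.

``$\supseteq$'': Let $y,v$ be as in the definition of $\cY_k$. Since the
$u_j(0)$ form an orthonormal basis, we have to show that $(0,y(0))$ is
orthogonal to $u_j(0)$ whenever $k_j<k$. Write $u_j=(z_1,z_2)$. By
\eqref{eq:half}, both $F^Hz_1$ and $Cz_2$ are $O(t^{\lceil k_j/2\rceil})$. The
second block row of $Mu_j=\mu_ju_j$ yields
\[
\mu_j\,y^Hz_2=(Ty)^Hz_1+(Cy)^HCz_2
=t^hv^HF^Hz_1+(Cy)^HCz_2+O(t^k).
\]
The right-hand side is $O(t^{k_j+1})$, because $k>k_j$ and
$h+\lceil k_j/2\rceil>k_j$. Hence $y(0)^Hz_2(0)=0$. The same computation with
the first block row gives $\cX_k\times\{0\}\subseteq\Psi_k$.
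\end{proof}

\begin{lemma}\label{lem:signs}
We have $\pi'_k=\dim\cY_k$ and $\nu'_k=\dim\cX_k$ for every $k\ge1$, and
{\rm(C1)} holds.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the span of the $u_j(0)$ with $k_j=k$. It is the orthogonal
complement of $\Psi_{k+1}$ in $\Psi_k$. By Lemma~\ref{lem:split} it is
$\Sigma$-invariant, and the eigenspaces $\mathcal E_\pm$ of $\Sigma$ in
$\mathcal E$ for the eigenvalues $\pm1$ satisfy
\[
\dim\mathcal E_+=\dim\cY_k-\dim\cY_{k+1},\qquad
\dim\mathcal E_-=\dim\cX_k-\dim\cX_{k+1}.
\]
Define an invertible Hermitian operator $D$ on $\mathcal E$ by
$Du_j(0)=c_ju_j(0)$. The numbers $d_+$ and $d_-$ of its positive and negative
eigenvalues are the multiplicities of $k$ in $\pi$ and $\nu$.

For $e=\sum\xi_ju_j(0)\in\mathcal E$ put $w(t)=\sum\xi_ju_j(t)$. Then
$Mw=t^kDe+O(t^{k+1})$, and \eqref{eq:re} gives
\[
0\le t^k\operatorname{Re}\,e^H\Sigma De+O(t^{k+1})
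\qquad\text{for small real }t.
\]
Thus the form $e^HDe$ is nonnegative on $\mathcal E_+$ and nonpositive on
$\mathcal E_-$. As $D$ is invertible, this implies
$\dim\mathcal E_\pm\le d_\pm$. Equality holds because
$\dim\mathcal E_++\dim\mathcal E_-=d_++d_-$. Summation over the block sizes
proves the two formulas.

If $k$ is odd, then $t^k$ takes both signs, so the form vanishes on
$\mathcal E_+$ and on $\mathcal E_-$. Hence $d_+=\dim\mathcal E_+\le d_-$ and
$d_-=\dim\mathcal E_-\le d_+$.
\end{proof}

We now express these dimensions by the system matrices. By the Weierstrass form
there are invertible matrices $P_1,P_2$ such that
\[
P_1T(t)P_2=\operatorname{diag}(tI_d-K,\;T_1(t)),
\]
where $T_1(0)$ is invertible and $K$ is nilpotent on $W=\C^d$ of type $\alpha$.
Let $B_0$ consist of the first $d$ rows of $P_1B$, and let $Q_0$ be the leading
$d\times d$ block of $P_2^HQP_2$. The \emph{controllable} and the
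\emph{unobservable subspace} at $\lambda_0$ are
\[
\cC=\sum_{p\ge0}K^p\operatorname{range}B_0,\qquad
\cN=\bigcap_{p\ge0}\ker Q_0K^p .
\]
Every invariant subspace with at most $m$ generators is the subspace $\cC$ for
some $B\in\C^{n,m}$, and every invariant subspace is the subspace $\cN$ for
some $Q\ge0$. For $g\ge0$ set
\[
\cU_g=\cN\cap(\cC+K^gW),\qquad \cV_g=\cC+(\cN\cap\ker K^g).
\]

\begin{theorem}\label{thm:formula}
Let $L(z)$ be as in \eqref{eq:L} with $Q\ge0$, and let $\lambda_0$ be
imaginary. Then the signed Jordan structure at $\lambda_0$ satisfies {\rm(C1)}
and is given by
\begin{equation}\label{eq:formula}
\pi'_k=\big(\type\cU_{\lfloor k/2\rfloor}\big)'_{\lceil k/2\rceil},\qquad
\nu'_k=\big(\type(W/\cV_{\lfloor k/2\rfloor})\big)'_{\lceil k/2\rceil},
\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signs} it remains to compute $\dim\cY_k$ and $\dim\cX_k$.
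Partition $P_2^{-1}y$ according to the Weierstrass form. Since $T_1(0)$ is
invertible, the second block row of $Ty=t^hFv+O(t^k)$ can be solved for every
$v$, and it forces the second part of $P_2^{-1}y$ to be $O(t^h)$. This part
therefore affects neither $y(0)$ nor the condition $Cy=O(t^h)$. So we may
assume that $T=tI_d-K$, $\operatorname{range}F=\operatorname{range}B_0$ and
$\ker C=\ker Q_0$.

Write $y=\sum y_pt^p$ and $v=\sum v_pt^p$, and put $y_{-1}=0$. The condition
$Ty=t^hFv+O(t^k)$ means that
\[
y_{p-1}=Ky_p\quad(0\le p<h),\qquad y_{p-1}=Ky_p+Fv_{p-h}\quad(h\le p<k).
\]
With $e=y_{h-1}$, the first group says that $K^he=0$ and $y_p=K^{h-1-p}e$ for
$p<h$. The second group consists of $g$ equations, and it is solvable if and
only if
\[
e\in K^gW+\sum_{p<g}K^p\operatorname{range}F=K^gW+\cC .
\]
Given $K^he=0$, the condition $Cy=O(t^h)$ says that $e\in\cN$. Hence
$\cY_k=K^{h-1}(\cU_g\cap\ker K^h)$, and \eqref{eq:type} gives the first
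formula.

For $\cX_k$ the same argument applies with $K,\cC,\cN$ replaced by
$K^H,\cN^\perp,\cC^\perp$. This replaces $\cU_g$ by
$\cC^\perp\cap(\cN^\perp+(K^H)^gW)=\cV_g^\perp$, and the type of $K^H$ on
$\cV_g^\perp$ equals $\type(W/\cV_g)$.
\end{proof}

\section{Perturbations only in $B$}\label{sec:B}
In this section $Q=0$, except in Corollary~\ref{cor:ric}. Then $\cN=W$, and by
Theorem~\ref{thm:formula} the signed Jordan structure depends on $B$ only
through $\cC$. We call it the structure of $\cC$. The map $K^g$ induces an
isomorphism from $W/\cV_g$ onto $K^gW/K^g\cC$. With
\[
f(p,k)=\dim(K^p\cC+K^kW),
\]
and again $g=\lfloor k/2\rfloor$, $h=\lceil k/2\rceil$, the formulas
\eqref{eq:formula} become
\begin{equation}\label{eq:f}
\pi'_k=f(h-1,k-1)-f(h,k),\qquad \nu'_k=f(g,k-1)-f(g,k).
\end{equation}

\subsection{The number of inputs}
We first show that the number of inputs enters only through (C2).

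\begin{lemma}\label{lem:inputs}
Let $(\pi,\nu)$ be the structure of an invariant subspace $\cC$. Then the
following statements are equivalent.
\begin{enumerate}
\item Some invariant subspace with at most $m$ generators has the structure
$(\pi,\nu)$.
\item Condition {\rm(C2)} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (C2) is equivalent to $0\le\pi'_k-\nu'_k\le m$ for all $k$. Put
$\cP_h=K^{h-1}\cC+K^{2h-1}W$. For both $k=2h-1$ and $k=2h$, we obtain from
\eqref{eq:f} that
\begin{equation}\label{eq:diff}
\pi'_k-\nu'_k=f(h-1,2h-1)-f(h,2h-1)=\dim\cP_h/(K\cP_h+K^{2h-1}W).
\end{equation}

``$1)\Rightarrow2)$'': We may assume that $\cC$ is generated by
$b_1,\dots,b_m$. Then the vectors $K^{h-1}b_1,\dots,K^{h-1}b_m$ span the
quotient in \eqref{eq:diff}.

``$2)\Rightarrow1)$'': Only finitely many of the quotients in \eqref{eq:diff}
are nonzero. Each has dimension at most $m$, and $K^{h-1}$ maps $\cC$ onto it.
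Hence for generic $b_1,\dots,b_m\in\cC$ the vectors $K^{h-1}b_1,\dots,K^{h-1}b_m$
span the $h$th quotient for all $h$ simultaneously. Let $\widetilde\cC$ be
generated by $b_1,\dots,b_m$, and define $\widetilde\cP_h$ accordingly. Then
$\cP_h=\widetilde\cP_h+K\cP_h$, and since $K$ is nilpotent, iteration gives
$\cP_h=\widetilde\cP_h$. For $k=2h-1$ and $k=2h$, the values of $f$ in
\eqref{eq:f} are the dimensions of
\[
\cP_h+K^{2h-2}W,\qquad\cP_h,\qquad K\cP_h+K^{2h-1}W,\qquad K\cP_h .
\]
Thus $\widetilde\cC$ and $\cC$ have the same structure.
\end{proof}

\subsection{The structure associated with a tableau}
Let $\Theta$ be an LR tableau of shape $\alpha/\gamma$. Number the copies of
each entry $j$ by $1,2,\dots$ from right to left, and call this number the
\emph{index} of the box. A box with entry $j$ in column $s$ has index
$q=\delta^{s-1}_j=\delta^s_j+1$. We call the box \emph{high} if $s>q$,
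\emph{level} if $s=q$, and \emph{low} if $s<q$.

If the right neighbor of this box has entry $j'\ge j$, then its index is
$\delta^s_{j'}\le\delta^s_j<q$. If the lower neighbor has entry $j'>j$, then
its index is $\delta^{s-1}_{j'}\le q$. Hence the index decreases strictly along
rows and weakly down columns. It follows that adding the low boxes to $\gamma$
gives a partition $\gamma^-$, and that adding also the level boxes gives a
partition $\gamma^+$. Each row contains at most one level box. Among the copies
of a fixed entry, read from right to left, the high ones come first, then at
most one level copy, and then the low ones.

\begin{lemma}\label{lem:rule}
If $\cC$ and $\Theta$ are related by \eqref{eq:tab}, then the structure of
$\cC$ is given by $\lfloor\pi/2\rfloor=\gamma^-$, $\lceil\pi/2\rceil=\gamma^+$
and
\[
\nu_j=2\,\#\{\text{high copies of }j\}+\#\{\text{level copies of }j\}.
\]
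\end{lemma}

\begin{proof}
By \eqref{eq:formula} and \eqref{eq:tab} we have $\nu'_k=(\delta^g)'_h$. So
$\nu_j\ge k$ if and only if $\delta^g_j\ge h$, that is, if and only if the
$h$th copy of $j$ exists and lies to the right of column $g$. For $k=2h$ this
means that the copy is high, and for $k=2h-1$ that it is high or level. This
proves the formula for $\nu$.

Since $Z=K^pW/K^p\cC$ has type $\delta^p$, we have
\[
\dim K^pW-f(p,p+g)=\dim Z/K^gZ=\sum_j\min(\delta^p_j,g).
\]
The last sum counts the boxes of index at most $g$ to the right of column $p$.
Taking $p=h-1$ and $p=h$, we obtain from \eqref{eq:f} that
\[
\pi'_k=\alpha'_h-\#\{\text{boxes of index at most $g$ in column }h\}.
\]
For $k=2h-1$ the boxes counted are the high ones, and for $k=2h$ the high and
the level ones. Thus $\pi'_{2h-1}=(\gamma^+)'_h$ and
$\pi'_{2h}=(\gamma^-)'_h$, which is the assertion on $\pi$.
\end{proof}

\subsection{The attainable structures}
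We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
Let $A+zE$ be regular with Jordan block sizes $\alpha$ at the imaginary
eigenvalue $\lambda_0$. Let $m\ge1$, $S>0$ and $Q=0$, and let $\pi,\nu$ be
partitions. There exists $B\in\C^{n,m}$ such that the pencil \eqref{eq:L} has
the signed Jordan structure $(\pi,\nu)$ at $\lambda_0$ if and only if
{\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\end{theorem}

\begin{proof}
``$\Rightarrow$'': Conditions (C1) and (C2) follow from
Theorem~\ref{thm:formula} and Lemma~\ref{lem:inputs}. Let $\Theta$ be the
tableau of $\cC$ from Proposition~\ref{prop:tab}, and let $\widehat\Theta$
consist of its high boxes. By Lemma~\ref{lem:rule}, $\widehat\Theta$ has shape
$\alpha/\lceil\pi/2\rceil$, and it contains the $\lfloor\nu_j/2\rfloor$
rightmost copies of each $j$. Its content to the right of column $p$ is
therefore $(\min(\delta^p_j,\lfloor\nu_j/2\rfloor))_j$. This is a partition, so
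$\widehat\Theta$ is an LR tableau.

Consider a box of $\Theta$ that is not low, with entry $j$, row $r$, column $s$
and index $q$. We claim that
\begin{equation}\label{eq:flag}
\nu_j\le s+q-1\le\pi_r ,
\end{equation}
which completes the proof of (C3). The sum $s+q$ does not increase when we pass
to the next copy of $j$ on the left. So it suffices to check the first
inequality for the leftmost copy that is not low. If this copy is high, then
$\nu_j=2q\le s+q-1$, and if it is level, then $\nu_j=2q-1=s+q-1$. The sum $s+q$
also does not increase from left to right along a row. So it suffices to check
the second inequality for the leftmost box in row $r$ that is not low. If this
box is high, then $\pi_r=2s-2\ge s+q-1$, and if it is level, then
$\pi_r=2s-1=s+q-1$.

``$\Leftarrow$'': Let $\widehat\Theta$ be a tableau as in (C3). For every odd
size $2h-1$, let $o$ be its common multiplicity in $\pi$ and $\nu$, and put
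$r_0=\pi'_{2h}$ and $j_0=\nu'_{2h}$. For $p=1,\dots,o$ we have
$\pi_{r_0+p}=\nu_{j_0+p}=2h-1$, and we add a box with entry $j_0+p$ in row
$r_0+p$ and column $h$. This gives a filling $\Theta$ of
$\alpha/\lfloor\pi/2\rfloor$. We call the boxes of $\widehat\Theta$ old and the
added boxes new, and we show that $\Theta$ is an LR tableau.

The new boxes in column $h$ form the top of that column, and their entries
increase. An old box in column $h$ lies in a row $r$ with $\pi_r\le2h-2$. By
(C3), its entry $j$ satisfies $\nu_j\le2h-2$, so that $j>j_0+o$. Thus the
columns increase strictly. Suppose next that the new box in row $r_0+p$ has a
right neighbor. Then the rows $r_0+1,\dots,r_0+p$ all have an old box in column
$h+1$. By (C3) their entries exceed $j_0$, and they increase strictly, so the
last one is at least $j_0+p$. Thus the rows increase weakly.

If an old copy of $j$ lies in row $r$ and column $s$, then (C3) gives
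\begin{equation}\label{eq:old}
s>\lceil\pi_r/2\rceil\ge\lceil\nu_j/2\rceil .
\end{equation}
If $\nu_j=2h-1$, then by \eqref{eq:old} the $h-1$ old copies of $j$ lie to the
right of the new copy, which is in column $h$. So every new box is level, and
the old boxes keep their indices. These indices are at most
$\lfloor\nu_j/2\rfloor$, so by \eqref{eq:old} every old box is high.

The lattice condition says that, whenever the $q$th copy of $j\ge2$ exists, the
$q$th copy of $j-1$ exists and does not lie further to the left. For old copies
this is inherited from $\widehat\Theta$. A new copy of $j$ has index $h$ and
column $h$, where $\nu_j=2h-1$. Since $\nu_{j-1}\ge2h-1$, the entry $j-1$ has
an $h$th copy. That copy is high or level, so its column is at least $h$.

Hence $\Theta$ is an LR tableau without low boxes, and its level boxes are the
new ones. By Proposition~\ref{prop:tab} and Lemma~\ref{lem:rule}, there is an
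invariant subspace with structure $(\pi,\nu)$. By (C2) and
Lemma~\ref{lem:inputs}, it can be chosen with at most $m$ generators, and then
it is the controllable subspace for some $B\in\C^{n,m}$.
\end{proof}

For Hermitian matrices we write $H_-\preceq H_+$ if, for every real $k$, the
spectral subspace of $H_-$ for $[k,\infty)$ is contained in that of $H_+$. This
is Olson's spectral order. For positive semidefinite matrices it is equivalent
to $H_-^k\le H_+^k$ for all integers $k\ge1$ \cite{Ols}. Below, rounding is
applied to Hermitian matrices through their eigenvalues.

\begin{theorem}\label{thm:horn}
Let $\alpha,\pi,\nu$ be partitions with at most $\ell$ parts, and let
$\nu\subseteq\pi$. Then {\rm(C3)} holds if and only if there are Hermitian
matrices $H_+,H_-\in\C^{\ell,\ell}$ with spectra $\pi$ and $\nu$ such that
$H_-\preceq H_+$ and
\[
\lceil H_+/2\rceil+\lfloor H_-/2\rfloor\quad\text{has spectrum }\alpha .
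\]
\end{theorem}

\begin{proof}
Put $\gamma=\lceil\pi/2\rceil$, $\delta=\lfloor\nu/2\rfloor$ and
$\Phi_j=\#\{r\le\ell\mid\pi_r\ge\nu_j\}$. Then $\Phi_j\ge j$, and (C3) says
that $c^\alpha_{\gamma\delta}(\Phi)>0$. For a complete flag $\cF$, let
$H_\gamma(\cF)$ be the Hermitian matrix that acts as $\gamma_r$ on
$\cF_r\cap\cF_{r-1}^\perp$.

Let $\Omega$ be the variety of the lines spanned by
$v=v_\gamma(\cF^+)\otimes v_\delta(\cF^-)$ with $(\cF^+,\cF^-)\in\Omega_\Phi$.
For such a unit vector we have $H(v)=H_\gamma(\cF^+)+H_\delta(\cF^-)$. Under
the Cartan embeddings $V(N\gamma)\subseteq V(\gamma)^{\otimes N}$ and
$V(N\delta)\subseteq V(\delta)^{\otimes N}$, the vector $v^{\otimes N}$ is
$v_{N\gamma}(\cF^+)\otimes v_{N\delta}(\cF^-)$. By Theorems~\ref{thm:KRV}
and~\ref{thm:Mum}, condition (C3) therefore holds if and only if
$H_\gamma(\cF^+)+H_\delta(\cF^-)$ has spectrum $\alpha$ for some
$(\cF^+,\cF^-)\in\Omega_\Phi$.

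All Hermitian matrices with spectra $\pi$ and $\nu$ have the form
$H_+=H_\pi(\cF^+)$ and $H_-=H_\nu(\cF^-)$, and then
$\lceil H_+/2\rceil=H_\gamma(\cF^+)$ and $\lfloor H_-/2\rfloor=H_\delta(\cF^-)$.
The spectral subspace of $H_+$ for $[\nu_j,\infty)$ is $\cF^+_{\Phi_j}$. The
one of $H_-$ is $\cF^-_{j'}$, where $j'\le\ell$ is the last index with
$\nu_{j'}=\nu_j$, and we have $\Phi_{j'}=\Phi_j$. Hence $H_-\preceq H_+$ if and
only if $(\cF^+,\cF^-)\in\Omega_\Phi$.
\end{proof}

\begin{remark}\rm
The conditions in (C3) are homogeneous linear constraints on
$\alpha,\gamma,\delta$ and the numbers of entries $j$ in row $r$. By the
saturation in Theorem~\ref{thm:KRV}, a rational solution exists only if an
integer solution exists. As for ordinary LR coefficients \cite{DM},
attainability can thus be decided by a linear program in $O(\ell^2)$ variables.
\end{remark}

\subsection{Riccati equations and backward errors}
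Let $E=I_n$, let $Q$ be Hermitian and possibly indefinite, and put
\[
\mathcal R(X)=Q+A^HX+XA-XGX .
\]
For a Hermitian solution $X$ of $\mathcal R(X)=0$, the \emph{closed-loop type}
is the partition formed by the Jordan block sizes of $A-GX+zI_n$ at
$\lambda_0$. The second statement below replaces the doubling theorem when
controllability is dropped.

\begin{corollary}\label{cor:ric}
Let $E=I_n$ and $S>0$, and let $\lambda_0$ be imaginary.
\begin{enumerate}
\item If $\mathcal R(X)\ge0$ for some Hermitian $X$, then the signed Jordan
structure of $L(z)$ at $\lambda_0$ satisfies {\rm(C1)}.
\item There is a system with $m$ inputs and signed Jordan structure $(\pi,\nu)$
whose Riccati equation has a Hermitian solution of closed-loop type $\alpha$ if
and only if {\rm(C1)--(C3)} hold.
\item There is a system with $m$ inputs and signed Jordan structure $(\pi,\nu)$
whose Riccati equation has a Hermitian solution if and only if {\rm(C1)} and
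{\rm(C2)} hold.
\end{enumerate}
\end{corollary}

\begin{proof}
For Hermitian $X$ we have
\[
\begin{bmatrix}I&0\\X&I\end{bmatrix}M(t)\begin{bmatrix}I&X\\0&I\end{bmatrix}
=\begin{bmatrix}-G&T(t)-GX\\(T(t)-GX)^H&\mathcal R(X)\end{bmatrix}.
\]
So the structure does not change if $A$ and $Q$ are replaced by $A-GX$ and
$\mathcal R(X)$. Now 1) follows from Theorem~\ref{thm:formula}, and 2) follows
from Theorem~\ref{thm:main}, where for sufficiency we take $Q=X=0$. For 3),
note that (C2) implies (C3) for $\alpha=\lceil\pi/2\rceil+\lfloor\nu/2\rfloor$,
as is seen by filling row $j$ with entries $j$.
\end{proof}

We return to $Q=0$. For nonzero imaginary $\lambda$, the unstructured
eigenvalue backward error and the one for block-structure-preserving
perturbations in $J$ and $E$ are \cite{MMS}
\[
\eta(L,\lambda)=\frac{\sigma_{\min}(L(\lambda))}{\sqrt{1+|\lambda|^2}},\qquad
\eta^{\mathcal B}(J,E,\lambda)
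=\frac{\sigma_{\min}(A+\lambda E)}{\sqrt{1+|\lambda|^2}} .
\]
It is observed in \cite{MMS} that structured backward errors can be much larger
than unstructured ones. Near an imaginary eigenvalue, the gap between the two
quantities above is determined by the controllable subspace. We write $\asymp$
for equality up to factors that are bounded above and below by positive
constants.

\begin{corollary}\label{cor:be}
Let $Q=0$, let $\lambda_0$ be an imaginary eigenvalue of $A+zE$, and let
$\gamma=\type\cC$. Then, for real $t\to0$,
\[
\eta(L,\lambda_0+it)\asymp|t|^{\max(\alpha_1,2\gamma_1)},\qquad
\eta^{\mathcal B}(J,E,\lambda_0+it)\asymp|t|^{\alpha_1}.
\]
In particular, $\eta^{\mathcal B}/\eta$ is unbounded as $t\to0$ if and only if
$2\gamma_1>\alpha_1$.
\end{corollary}

\begin{proof}
In each case the exponent is the largest block size, which for $L(z)$ is
$\pi_1$ by (C2). By \eqref{eq:f} we have $\pi'_k>0$ if and only if
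$K^{h-1}\cC+K^{k-1}W\ne\{0\}$, that is, if and only if $k\le2\gamma_1$ or
$k\le\alpha_1$.
\end{proof}

\section{Perturbations in $B$ and $Q$}\label{sec:BQ}
We now let $Q\ge0$ vary as well, and we do not restrict the number of inputs.
For blocks of even size, the restriction on the rows in (C3) then disappears.

\begin{theorem}\label{thm:BQ}
Let $\lambda_0$ be imaginary, and let $\pi,\nu$ be partitions.
\begin{enumerate}
\item Let $A+zE$ be regular with Jordan block sizes $\alpha$ at $\lambda_0$. If
$(\pi,\nu)$ is the signed Jordan structure for some $B$, $S>0$ and $Q\ge0$,
then there is an LR tableau of shape $\alpha/\gamma$ and content $\delta$ for
some $\gamma\supseteq\lfloor\pi/2\rfloor$ and
$\delta\supseteq\lceil\nu/2\rceil$. If all parts of $\pi$ and $\nu$ are even,
then the converse holds.
\item If also $n$, $E$ and $A$ may be chosen, then $(\pi,\nu)$ occurs for some
pencil \eqref{eq:L} with $Q\ge0$ if and only if {\rm(C1)} holds.
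\end{enumerate}
\end{theorem}

\begin{proof}
1) Put $\cZ=\sum_{p\ge1}(\cU_p\cap\ker K^p)$, $\gamma=\type\cZ$ and
$\delta=\type(W/\cZ)$. By Proposition~\ref{prop:tab} there is an LR tableau of
shape $\alpha/\gamma$ and content $\delta$. The subspace $\cU_h\cap\ker K^h$ of
$\cZ$ has as many blocks of size at least $h$ as $\cU_h$. So
\eqref{eq:formula} gives $\gamma'_h\ge\pi'_{2h}$. The summands of $\cZ$ with
$p<h$ lie in $\cV_{h-1}$, and the others lie in $\cC+K^hW$. Hence
$W/(\cV_{h-1}+K^hW)$ is a quotient of $W/\cZ$. It has as many blocks of size at
least $h$ as $W/\cV_{h-1}$, so $\delta'_h\ge\nu'_{2h-1}$. These inequalities
are the two asserted inclusions.

For the converse, Proposition~\ref{prop:tab} provides an invariant subspace
$\cZ$ with $\type\cZ=\gamma$ and $\type(W/\cZ)=\delta$. Choose invariant
subspaces $\cN\subseteq\cZ\subseteq\cC$ with $\type\cN=\pi/2$ and
$\type(W/\cC)=\nu/2$, and choose $Q$ and $B$ that realize them. Then
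$\cU_g=\cN$ and $\cV_g=\cC$ for all $g$, and \eqref{eq:formula} yields the
structure $(\pi,\nu)$.

2) Necessity is part of Theorem~\ref{thm:formula}. For $\alpha=(d)$, the
choices $(\cC,\cN)=(W,W)$, $(\{0\},\{0\})$ and $(\{0\},W)$ give, respectively,
a positive block of size $2d$, a negative block of size $2d$, and two blocks of
size $d$ with opposite signs. Direct sums of such systems produce every pair
that satisfies (C1).
\end{proof}

\begin{remark}\rm
In the presence of odd parts, the condition in 1) is not sufficient, even
together with (C1). For $\alpha=(2)$, the pair $\pi=\nu=(1)$ satisfies both.
However, $\pi'_1=1$ forces $\cN\ne\{0\}$. Then $\cU_1\supseteq KW\neq\{0\}$,
and hence $\pi'_2=1$.
\end{remark}

\section{An example}\label{sec:ex}
We list all structures for a small system.

\begin{example}\rm
Let $Q=0$ and $\alpha=(4,2)$, and let $w_1,w_2$ generate Jordan chains of $K$
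of lengths $4$ and $2$ that together form a basis of $W$. Conditions (C1)--(C3)
leave exactly the following seven structures.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\pi$ & $\nu$ & inputs needed & nonzero columns of $B_0$\\ \hline
$(4,2)$ & $(4,2)$ & 0 & none\\
$(4,4)$ & $(4)$ & 1 & $w_2$\\
$(6,2)$ & $(2,2)$ & 1 & $Kw_1$\\
$(6,3)$ & $(3)$ & 1 & $Kw_1+w_2$\\
$(8,2)$ & $(2)$ & 1 & $w_1$\\
$(6,4)$ & $(2)$ & 2 & $Kw_1,\ w_2$\\
$(8,4)$ & empty & 2 & $w_1,\ w_2$\\ \hline
\end{tabular}
\end{center}
In the fourth line, an input that couples two chains of even length creates a
pair of odd blocks. Here $\gamma=(3)$, and the tableau has entries $1$ in the
columns $4$, $2$ and $1$. These boxes are high, level and low, respectively, so
Lemma~\ref{lem:rule} gives $\pi=(6,3)$ and $\nu=(3)$.

The pair $\pi=(6,2)$, $\nu=(4)$ satisfies (C1) and (C2), and there is exactly
one LR tableau of shape $(4,2)/(3,1)$ and content $(2)$. This tableau has an
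entry $1$ in row $2$, although $\pi_2<\nu_1$. Thus no input matrix produces
this pair when $Q=0$. By Theorem~\ref{thm:BQ}, it does occur for a suitable
$Q\ge0$.
\end{example}

\section{Conclusions}
For $Q=0$, we have characterized the sizes and signs of the Jordan blocks that
the input matrix can produce at a finite imaginary eigenvalue of the pencil
\eqref{eq:L}. The table summarizes this result and its companions. In every
line $A+zE$ is regular and $S>0$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
varying blocks & weight & criterion & result\\ \hline
$B$, with $m$ columns & $Q=0$ & (C1)--(C3) & Theorem~\ref{thm:main}\\
$A$ and $B$, with $m$ columns & $Q=0$ & (C1), (C2) & Corollary~\ref{cor:ric}\\
$B$ and $Q$ & $Q\ge0$ & LR rule (even sizes only) & Theorem~\ref{thm:BQ}\\
$E$, $A$, $B$ and $Q$ & $Q\ge0$ & (C1) & Theorem~\ref{thm:BQ}\\ \hline
\end{tabular}
\end{center}
In the second line $E=I_n$, and in the second and fourth lines $n$ is free. A
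criterion for the third line that also covers blocks of odd size remains open.

\end{document}
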